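# Controller Order Versus Data-Driven Robustness for Systems With Long Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** History feedback for a plant with input delay $d$ uses about $d$ controller states. We determine how much robustness is lost with fewer. We consider discrete-time plants with one input and one output, a fixed data record, and strictly proper linear time-invariant controllers. The fitted model is coprime, has order $n$ and spectral radius $\lambda>1$, and has no pole on the unit circle. With full memory, the tolerable error budget is $\lambda^{-2d+o(d)}$. With order $\mu d$, $0<\mu<1$, its $d$th root converges for all but countably many $\mu$, and an extremal problem for starlike conformal maps gives the limit. This limit depends only on $\mu$ and the unstable poles. Requiring a common quadratic Lyapunov function does not change it. If the unstable poles are real and of one sign, the limit exists for every $\mu$ and the extremal domain is explicit. The trade-off is discontinuous at full memory: removing $2n-1$ states always costs an exponential factor. For a first-order plant with pole $4$, the budget is $16^{-d+o(d)}$ with $d+1$ states and $49^{-d+o(d)}$ with $d$ states.

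## I. Introduction

A controller for an unstable delayed plant usually remembers every command that has not yet acted. Its order therefore grows with the delay. When the plant is known only through noisy data, it matters how much robustness these states provide.

Data informativity asks for one controller that works for every model compatible with a record [2], and Petersen's lemma gives exact quadratic tests [3]. Dinh et al. [1] apply this approach to a plant of order $n$ with input delay $d$. Their linear matrix inequality (LMI) computes the equation-error budget that a record supports under a history feedback with $n+d$ states. They point out that this memory is not a lower bound on controller order. Here we find the best exponential rate of that budget at lower orders.

Optimal gain margins are known when the order is unrestricted [4]. Degree-constrained interpolation [5] bounds the order by the number of interpolation conditions, which here exceeds $d$. Low-order synthesis gives sufficient conditions for particular structures such as PID [6]. Delay-margin bounds [7] concern a range of delays and place no limit on order. Lower bounds for model reduction of a pure delay [8] concern open-loop error. To our knowledge, none of these determines the achievable robustness at an order proportional to the delay.

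We obtain two main results. Both assume a fixed record, strictly proper linear time-invariant feedback, and a coprime fitted model with spectral radius $\lambda>1$ and no pole on the unit circle.

1. At order $\mu d$, $0<\mu<1$, we characterize the exponential rate of the margin for all but countably many $\mu$ (Theorem 1). The upper bound needs no Lyapunov assumption, while the matching controllers have common quadratic certificates. A disk with one attached sector gives a bound in terms of $\lambda$ alone. This bound is exact for every $\mu$ when the unstable poles are real and of one sign (Theorem 2).
2. The rate jumps at full memory (Theorem 3). With $n+d$ states, the $d$th root of the margin tends to $\lambda^{-2}$. After removing $2n-1$ states, its upper limit is at most
$$\left(\frac{2\sqrt\lambda-\lambda+1}{2\sqrt\lambda+\lambda-1}\right)_+^{2}<\lambda^{-2}.$$
This value is attained for real unstable poles of one sign. Thus the memory in [1] is within $2n-2$ states of the least that preserves the optimal rate.

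The proofs use two established ideas: extremal problems posed on slit domains, as in Eremenko and Yuditskii [9], and circular symmetrization [10]. The main new steps convert an order constraint into a geometric constraint (Lemmas 2 and 3) and convert the geometry back into a controller (Lemma 4).

We write $\mathbb D$ for the open unit disk, $\mathbb T$ for its boundary, $\partial=w\,\frac{d}{dw}$, and $x_+=\max\{x,0\}$. For functions, $\|\cdot\|$ is the supremum norm on $\mathbb D$ and $\|\cdot\|_2$ is the root mean square on $\mathbb T$.

## II. Plant, data, and controller order

As in [1], the models are
$$y(k)=-\sum_{i=1}^n\alpha_i y(k-i)+\sum_{i=1}^n\beta_i u(k-d-i),\tag{1}$$
with coefficient vector $\vartheta=\operatorname{col}(\alpha,\beta)$. A full-rank record has a least-squares fit $\hat\theta$, a residual energy $e^2$, and an information matrix $H\succ0$. The vectors compatible with an equation-error energy $\gamma$ form the ellipsoid
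$$\Sigma(\rho)=\{\hat\theta+\eta:\eta^{\mathsf T}H\eta\le\rho\},\qquad\rho=\gamma-e^2.\tag{2}$$
We fix $(\hat\theta,H)$ and let $d$ grow. This compares equally informative experiments, since applying the same input earlier reproduces the same record.

Put $w=z^{-1}$ and write
$$a(w)=1+\sum_i\hat\alpha_iw^i,\qquad w^rb(w)=\sum_i\hat\beta_iw^i,\qquad b(0)\ne0.$$
Thus $r\ge1$ is the relative degree. **Throughout, $a$ and $b$ are coprime, and $a$ has at least one zero in $\mathbb D$ and none on $\mathbb T$.** Its zeros $w_i\in\mathbb D$ are the reciprocals of the unstable poles. Let $\lambda=\max_i|w_i|^{-1}$ and $L=d+r+1$.

### A. What the margins measure

A strictly proper controller with at most $m$ states has the form
$$P(w)u=-wQ(w)y,\qquad P(0)=1,\quad\deg P\le m,\quad\deg Q<m,\tag{3}$$
with real polynomials $P,Q$. It stabilizes (1) exactly when
$$\Big(1+\sum_i\alpha_iw^i\Big)P+w^{d+1}\Big(\sum_i\beta_iw^i\Big)Q\tag{4}$$
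has no zero in $\overline{\mathbb D}$. At $\hat\theta$, this polynomial is $\chi=aP+w^LbQ$.

Let $\rho_d(m)$ be the supremum of the $\rho$ for which one controller (3) stabilizes all of $\Sigma(\rho)$. Define $\rho^{\rm q}_d(m)$ in the same way, but also require a common quadratic Lyapunov function. This function acts on the history state of [1], with $\max\{m,n\}$ outputs and $\max\{m,n+d\}$ inputs; unused entries have zero gain. Both margins are zero if no controller stabilizes $\hat\theta$.

Clearly $\rho_d^{\rm q}(m)\le\rho_d(m)$. The LMI margin of [1], with $n+d$ stored inputs and outputs, equals $e^2+\rho^{\rm q}_d(n+d)$.

### B. Full memory sets the benchmark

The next lemma is standard; part (ii) is the conformal-mapping argument of [4]. Put $h=\operatorname{col}(0,\hat\beta)^{\mathsf T}H\operatorname{col}(0,\hat\beta)$.

**Lemma 1.** (i) Suppose $\chi$ has no zero in $\overline{\mathbb D}$. The controller has a common quadratic certificate on $\Sigma(\rho)$ whenever
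$$n\rho\big(\|P/\chi\|^2+\|Q/\chi\|^2\big)<\lambda_{\min}(H).$$

(ii) If the controller stabilizes $\Sigma(\rho)$ with $\rho>0$, then
$$|w^LbQ/\chi|\le M:=\tfrac43\sqrt{h/\rho}\qquad\text{for }|w|\le2^{-1/L}.$$

*Proof.* A coefficient error $\eta$ feeds the regressor back into the equation error. The nominal transfer from equation error to regressor has $n$ entries $-w^jP/\chi$ and $n$ entries $-w^jQ/\chi$. The inequality in (i) is therefore a small-gain condition, and the bounded real lemma supplies the certificate.

For (ii), put $\epsilon=\sqrt{\rho/h}$. The ellipsoid contains $\operatorname{col}(\hat\alpha,(1+t)\hat\beta)$ for $|t|\le\epsilon$. Hence $\epsilon w^LbQ/\chi$ omits all real numbers of modulus at least one. It can be written as $2\varphi/(1+\varphi^2)$, where $\varphi:\mathbb D\to\mathbb D$ is holomorphic and vanishes to order at least $L$ at zero. Schwarz's lemma gives $|\varphi|\le1/2$ on the stated disk. ∎

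Given a controller as in (ii), put $\nu=m+n$ and
$$A(w)=(aP)(2^{-1/L}w),\quad E(w)=(w^LbQ)(2^{-1/L}w),\quad F=A+E,\quad T=E/F.\tag{5}$$
We call (5) its *normalized loop*. Both $A$ and $E/w^L$ are polynomials of degree at most $\nu$, and
$$F(w)\ne0\ \text{ for }|w|\le2^{1/L},\qquad\|T\|\le M,\qquad T(2^{1/L}w_i)=1.\tag{6}$$

**Proposition 1.** There are constants $c_1,c_2>0$ such that, for all large $d$ and all $m\ge n+d$,
$$c_1d^{2-2n}\lambda^{-2d}\le\rho_d^{\rm q}(m)\le\rho_d(m)\le c_2\lambda^{-2d}.$$
The last inequality holds for every $m$.

*Proof.* Schwarz's lemma and (6) give $M\ge\lambda^L/2$, which proves the last inequality.

For the first, let $Q$ be the Hermite interpolant of $w^{-L}/b$ at all zeros of $a$, and put $P=(1-w^LbQ)/a$. Then $\chi=1$, $\deg Q<n$, and $\deg P\le n+d$. The interpolation data are $O(d^{n-1}\lambda^d)$. So are $\|Q\|$ and $\|P\|$, because $a\ne0$ on $\mathbb T$. Apply Lemma 1(i). ∎

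This deadbeat controller fits the smallest memory in [1]. Extra states therefore cannot improve the rate $\lambda^{-2}$.

## III. Reduced order: an exact exponent

A *starlike map* is a conformal map $\Psi$ of $\mathbb D$ onto a domain starlike about zero, with $\Psi(0)=0$ and $\Psi'(0)>0$. We use the following facts [11, Ch. 3].

- Starlike maps are characterized by $\operatorname{Re}(\partial\Psi/\Psi)>0$. This real part is the Poisson integral $\mathsf P\sigma$ of a probability measure $\sigma$ on $\mathbb T$, the *Herglotz measure*. In particular, $|\Psi|$ increases along radii.
- If $\Psi$ is bounded, its radial limits exist everywhere and lie on the boundary of $\Psi(\mathbb D)$. Their argument is continuous and nondecreasing, with increments given by $2\pi\sigma$.
- Starlike maps with $\Psi'(0)$ in a compact subset of $(0,\infty)$ form a compact family under locally uniform convergence.

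Let $\mathcal S$ consist of the bounded starlike maps with real coefficients and $\Psi(\mathbb D)\supset\mathbb D$. The *aperture* $\operatorname{ap}(\Psi)$ is the fraction of $\mathbb T$ contained in $\Psi(\mathbb D)$. For $0<\mu\le1$, define
$$R_*(\mu)=\inf\big\{\|\Psi\|:\ \Psi\in\mathcal S,\ \operatorname{ap}(\Psi)<\mu,\ |\Psi(w_i)|>1\text{ for all }i\big\}.\tag{7}$$
We set $\inf\varnothing=\infty$ and $\infty^{-2}=0$. The function $R_*$ is nonincreasing, and $R_*(\mu+)$ denotes its right limit.

**Theorem 1.** If $m_d/d\to\mu\in(0,1)$, then
$$R_*(\mu)^{-2}\le\liminf_{d\to\infty}\rho_d^{\rm q}(m_d)^{1/d}\le\limsup_{d\to\infty}\rho_d(m_d)^{1/d}\le R_*(\mu+)^{-2}.\tag{8}$$
Hence the $d$th roots of both margins converge to $R_*(\mu)^{-2}$ for all but countably many $\mu$. The first inequality also holds for $\mu=1$.

In the construction below, $\Psi$ is the limiting $L$th root of the complementary sensitivity. Its aperture measures controller order, and its norm measures sensitivity to the data. The value (7) does not depend on $H$, the plant zeros, the stable poles, or pole multiplicities. The next two subsections prove the outer inequalities in (8).

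### A. What a low-order loop cannot do

When $\nu<L$, the polynomials $A$ and $E$ have no power of $w$ in common. This forces $T$ to be small on average against a large family of weights.

**Lemma 2.** For a normalized loop with $\nu<L$, there is a real polynomial $W$ of degree at most $2\nu$, with $W(0)>0$ and no zero in $\mathbb D$, such that
$$\|WC^2T\|\le108L^5\|WC^2\|\tag{9}$$
for every polynomial $C$ of degree less than $L-\nu$.

*Proof.* First, polynomials $p_1,p_2$ with $\deg(p_1p_2)\le2L$ satisfy
$$\|p_1'p_2\|\le4L^2\|p_1p_2\|.\tag{10}$$
Indeed, $p_1'p_2$ is the sum of $p_1p_2/(w-c)$ over the zeros $c$ of $p_1$. For $|c|\le1$, this term is a divided difference of $p_1p_2$, so Bernstein's inequality bounds it by $2L\|p_1p_2\|$. For $|c|>1$, replace the factor $w-c$ by $1-\bar cw$, which has the same modulus on $\mathbb T$. The same bound follows.

On $\mathbb T$, define
$$U=|E|^2-|A|^2=\bar EF-\bar FA,\qquad V=\bar E\,\partial E-\bar A\,\partial A=\bar E\,\partial F-\bar F\,\partial A.$$
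Both are trigonometric polynomials of degree at most $\nu$. Put $J=\|CA\|_2^2+\|CE\|_2^2$ and $s=L-\frac12$. The polynomial $CA$ contains only powers below $L$, whereas $CE$ contains only powers at least $L$. With $\langle\cdot\rangle$ denoting the mean on $\mathbb T$, Parseval's identity gives
$$\begin{aligned}\tfrac12J&\le\big\langle\overline{CE}\,(\partial-s)(CE)-\overline{CA}\,(\partial-s)(CA)\big\rangle\\&=\big\langle|C|^2V+\bar C(\partial C-sC)U\big\rangle.\end{aligned}\tag{11}$$
Taking $C=1$ shows that $U^2+|V|^2$ is not identically zero. This trigonometric polynomial is even and has degree at most $2\nu$. Let $W$ be its Fejér–Riesz factor, so that $|W|^2=U^2+|V|^2$ on $\mathbb T$. By (10) and (11),
$$J\le2(1+L+4L^2)\|WC^2\|\le12L^2\|WC^2\|.$$

Since $\deg F<2L$, the zero-free disk in (6) gives $|\partial F|\le3L^2|F|$ on $\mathbb T$. The second expressions for $U$ and $V$ then give
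$$|WC^2T|\le|CE|\big((1+3L^2)|CE|+|CA|+|CA'|\big)\quad\text{on }\mathbb T.$$
By (10), the right side is at most $9L^2\max\{\|CA\|,\|CE\|\}^2$. Each of $CA$ and $CE$ has at most $L$ nonzero coefficients, so this is at most $9L^3J$. Combining the two estimates proves (9). ∎

**Lemma 3.** Consider normalized loops with $L\to\infty$ and $M^{1/L}\to R_0\in(1,\infty)$. For each loop, let $g$ be a real polynomial of degree at most $2N$ with no zero in $\mathbb D$. Suppose
$$g(0)>0,\qquad\|g\|=1,\qquad\|gT\|\le108L^5,\qquad N/L\to\tau\in(0,1].$$
Then, along a subsequence, $wg^{-1/N}$ converges to a starlike map $\Psi^0$. Moreover, there is $\Psi\in\mathcal S$ with
$$\|\Psi\|\le R_0^{1/\tau},\qquad|\Psi(w_i)|\ge|w_i|^{1-1/\tau}.$$
If $\zeta$ is a limit of points $\zeta_L\in\mathbb T$ with $|g(\zeta_L)|=1$, then
$$t\le|\Psi(t\zeta)|\le|\Psi^0(t\zeta)|\le1,\qquad0<t<1.\tag{12}$$

*Proof.* Let $G$ be the Fejér–Riesz factor of $|g|^2+M^{-2}$. It is real, has degree at most $2N$, and has no zero in $\overline{\mathbb D}$; take $G(0)>0$. The maximum principle gives
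$$\max\{|g|,M^{-1}\}\le|G|\le(1+M^{-2})^{1/2}\quad\text{in }\mathbb D.$$
For $p=g$ or $p=G$, write $p=p(0)\prod_{j=1}^{2N}(1-c_jw)$ with $|c_j|\le1$. Then
$$\frac{\partial(wp^{-1/N})}{wp^{-1/N}}=\frac1{2N}\sum_{j=1}^{2N}\frac{1+c_jw}{1-c_jw}\tag{13}$$
has positive real part, so $wp^{-1/N}$ is starlike. Its derivative at zero lies in $[1/2,4]$, because $p(0)\le\|p\|\le4^Np(0)$ and $1\le\|p\|\le2$.

Pass to a subsequence on which $wg^{-1/N}\to\Psi^0$ and $wG^{-1/N}\to\Psi$. The bounds on $G$ give
$$|w|\le|\Psi(w)|\le\min\{|\Psi^0(w)|,R_0^{1/\tau}\}.$$
In particular, $\Psi\in\mathcal S$.

On $\mathbb T$ we have $|GT|\le|gT|+|T|/M\le109L^5$. Since $GT$ vanishes to order at least $L$ at zero, (6) yields
$$|G(2^{1/L}w_i)|\le218L^5|w_i|^L.$$
Taking $N$th roots proves the bound on $|\Psi(w_i)|$.

Finally, $|1-tx|^2-t|1-x|^2=(1-t)(1-t|x|^2)\ge0$ for $|x|\le1$. Applying this to each factor of $g$ gives $|g(t\zeta_L)|\ge t^N$. Hence $|\Psi^0(t\zeta)|\le1$. ∎

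*Proof of the last inequality in (8).* Suppose $\rho_d(m_d)^{1/d}\to R_0^{-2}>0$ along a subsequence. Proposition 1 gives $R_0\ge\lambda$. Choose controllers that stabilize $\Sigma(\rho_d(m_d)/2)$. Their normalized loops satisfy $M^{1/L}\to R_0$ and $\nu/L\to\mu$.

*Step 1: choose the weight.* Fix $\tau\in(\mu,1)$, and choose integers $\ell$ such that $N=\nu+2\ell$ satisfies $N/L\to\tau$. Take $W$ from Lemma 2. Let $\Pi$ be the monic real polynomial of degree $\ell$ that minimizes
$$\max_{0\le\theta\le\pi}|W(e^{i\theta})|^{1/2}|\Pi(\cos\theta)|.$$
By Chebyshev alternation, this maximum is attained at $\ell+1$ points separated by the zeros of $\Pi$.

Let $C$ be a real multiple of $w^\ell\Pi((w+w^{-1})/2)$, scaled so that $g=WC^2$ has norm one. The $2\ell$ zeros of $C$ lie on $\mathbb T$. In each half-circle, consecutive zeros are separated by a point where $|g|=1$.

Pass to a subsequence on which the normalized zero-counting measures of $C$ converge weakly, and let $Z$ be the support of the limit. Every $\zeta\in Z$ is then a limit of points where $|g|=1$. Since $2\ell<L-\nu$ for large $L$, Lemmas 2 and 3 apply. They give maps $\Psi^0$ and $\Psi$ satisfying (12) for every $\zeta\in Z$.

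*Step 2: bound the aperture.* Let $\sigma^0$ and $\sigma$ be the Herglotz measures of these maps. For $p=g$, the zeros of $C^2$ supply $4\ell$ of the $2N$ terms in (13), and the other terms have positive real part. Therefore
$$\sigma^0(Z)\ge1-\mu/\tau.$$

We transfer this bound to $\sigma$ by the comparison argument of de la Vallée Poussin. For $\zeta\in Z$, both moduli in (12) tend to one as $t\to1$. Taking logarithms gives
$$\int_t^1\mathsf P\sigma^0(x\zeta)\frac{dx}x\le\int_t^1\mathsf P\sigma(x\zeta)\frac{dx}x\le\log\frac1t.\tag{14}$$
The Poisson integral of a positive measure tends radially to infinity almost everywhere with respect to its singular part. It tends to the density almost everywhere with respect to arc length [12, Chs. 7 and 11].

By (14), the singular part of $\sigma^0$ therefore gives no mass to $Z$. Dividing (14) by $\log(1/t)$ shows that the density of $\sigma^0$ is at most that of $\sigma$ almost everywhere on $Z$. Hence $\sigma(Z)\ge1-\mu/\tau$.

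The radial limits of $\Psi$ on $Z$ lie in $\mathbb T\setminus\Psi(\mathbb D)$, and they cover a set of length $2\pi\sigma(Z)$. Thus $\operatorname{ap}(\Psi)\le\mu/\tau$.

*Step 3: conclude.* Since $\tau<1$, Lemma 3 gives $|\Psi(w_i)|>1$. Therefore $R_*(\mu')\le R_0^{1/\tau}$ whenever $\mu/\tau<\mu'\le1$. Letting $\tau\to1$ and then $\mu'\downarrow\mu$ proves $R_*(\mu+)\le R_0$. ∎

### B. From a starlike map to a controller

**Lemma 4.** Let $\Psi\in\mathcal S$. For every $L\ge2$ there are real polynomials $A,B$ of degree at most $L\operatorname{ap}(\Psi)$ such that $F=A+w^LB$ has no zero in $\mathbb D$ and
$$w^LB/F=\Psi_L^L.$$
Here $\Psi_L$ is univalent, and $\Psi_L\to\Psi$ locally uniformly as $L\to\infty$.

*Proof.* Put $\Omega=\Psi(\mathbb D)$. The set $\{\omega:\operatorname{Re}\omega^L\ge1/2\}$ has $L$ components $\Theta_j$. Each contains one $L$th root of unity and lies in $|\omega|\ge2^{-1/L}$. It also lies in the sector
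$$\Delta_j=\{\omega:|\arg\omega-2\pi j/L|\le\pi/L\}.$$
Let $s_j\ge1$ be the least modulus of a point of $\Delta_j\setminus\Omega$. Form $\Omega_L$ from the plane by the following deletions.

- If $s_j=1$, delete all of $\Theta_j$.
- If $s_j>1$, delete only the boundary points of $\Theta_j$ with modulus at least $s_j$. These form two curves running to infinity.

The result is a simply connected domain, symmetric about the real axis, with boundary in $\{\operatorname{Re}\omega^L=1/2\}$. The number $\kappa$ of indices with $s_j>1$ is at most $L\operatorname{ap}(\Psi)$, since $\Delta_j\cap\mathbb T\subset\Omega$ for these indices.

A deleted point $\omega\in\Delta_j$ has modulus at least $2^{-1/L}s_j$. By starlikeness, it is within $O(|\omega|/L)$ of the complement of $\Omega$. Conversely, each $\omega\notin\Omega$ is within $2\pi|\omega|/L$ of a deleted point. Thus every compact subset of $\Omega$ eventually lies in $\Omega_L$, and every boundary point of $\Omega$ is a limit of deleted points. By Carathéodory's kernel theorem [11, Thm. 1.8], the normalized Riemann maps $\Psi_L:\mathbb D\to\Omega_L$ converge to $\Psi$.

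Put $T=\Psi_L^L$. As $|w|\to1$, the value $T(w)$ approaches the line $\operatorname{Re}T=1/2$ or infinity. Hence $|T/(1-T)|\to1$. In $\mathbb D$, this quotient has a zero of order $L$ at the origin, no other zero, and exactly $\kappa$ simple poles. It therefore equals $w^LB/A$, where $A/B$ is a real Blaschke product of degree $\kappa$ in lowest terms. Finally, $F=w^LB/T$ has no zero in $\mathbb D$. ∎

*Proof of the first inequality in (8).* Take $\Psi$ admissible in (7), and put $R=\|\Psi\|$. We correct the polynomials of Lemma 4 so that they contain the unstable poles and zeros of the fitted model.

*Step 1: make room near the circle.* Fix $t<1$ with $|\Psi(tw_i)|>1$ for all $i$. Substitute $tw$ for $w$ in $\Psi$, $\Psi_L$, $A$, $E=w^LB$, $F$, and $T=E/F$, keeping the same names. Choose $1<t_1<t_2<1/t$ so that $ab$ has no zero in $1<|w|\le t_1$. Estimates below are uniform on $|w|\le t_1$, where $|T|\le R^L$ for large $L$.

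On $|w|\le t_2$ we have $\partial F/F=O(L)$, because $\deg F\le2L$ and $F$ has no zero in $|w|<1/t$. Let $\phi$ be the Taylor polynomial of $\partial F/F$ of degree $\lceil\sqrt L\rceil$. Cauchy's estimates give
$$\varepsilon:=\partial F/F-\phi\to0.$$
Put $\psi=\partial T/T+\varepsilon$. Then $\psi/L\to\partial\Psi/\Psi$, and this limit has no zero.

*Step 2: interpolate.* For a polynomial $\xi$, set
$$\tilde X=X+\xi(\partial X-\phi X),\qquad X=A,E,F.$$
Then $\tilde F=\tilde A+\tilde E$, and $w^L$ divides $\tilde E$. Direct differentiation gives
$$\frac{\tilde F}F=1+\xi\varepsilon,\qquad\frac{\tilde E}F=T(1+\xi\psi),\qquad\frac{\tilde A}F=1-T-\xi(T\psi-\varepsilon).\tag{15}$$

Factor $a=a_{\rm i}a_{\rm o}$ and $b=b_{\rm i}b_{\rm o}$, where $a_{\rm i}$ and $b_{\rm i}$ collect the zeros in $\overline{\mathbb D}$. Let $\xi$ be the Hermite interpolant, with multiplicities, of
$$-\frac1\psi\ \text{ at the zeros of }b_{\rm i},\qquad\frac{T^{-1}-1}{\psi-\varepsilon T^{-1}}\ \text{ at the zeros of }a_{\rm i}.$$
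The two sets of nodes are disjoint by coprimeness. Since $|\Psi(w_i)|>1$, we have $T^{-1}\to0$ uniformly near each $w_i$. Both functions are thus holomorphic and $O(1/L)$ on fixed disks about their nodes. It follows that $\xi$ is real, has degree less than $2n$, and has coefficients $O(1/L)$.

By (15), $a_{\rm i}$ divides $\tilde A$, and $w^Lb_{\rm i}$ divides $\tilde E$. Also $\tilde F/F\to1$, and both $\tilde A/\tilde F$ and $\tilde E/\tilde F$ are $O(R^L)$.

*Step 3: form the controller.* Define
$$P=c\,\frac{b_{\rm o}\tilde A}{a_{\rm i}},\qquad Q=c\,\frac{a_{\rm o}\tilde E}{w^Lb_{\rm i}},$$
with $c$ chosen so that $P(0)=1$. Their degrees are at most $L\operatorname{ap}(\Psi)+\lceil\sqrt L\rceil+3n$, which is less than $m_d$ for large $d$.

The characteristic polynomial $\chi=ca_{\rm o}b_{\rm o}\tilde F$ has no zero in $|w|\le t_1$. On $|w|=t_1$, both
$$\frac P\chi=\frac{\tilde A}{a\tilde F},\qquad\frac Q\chi=\frac{\tilde E}{w^Lb\tilde F}$$
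are $O(R^L)$. The maximum principle and Lemma 1(i) give $\rho_d^{\rm q}(m_d)\ge c'R^{-2L}$ for a constant $c'>0$. Take $d$th roots and minimize over $\Psi$. The argument also applies when $\mu=1$. ∎

## IV. Extremal domains: a sector, then a slit

### A. A bound from the spectral radius

For $0<\mu\le1$ and $1<R\le\infty$, attach a sector to the unit disk:
$$\Omega(\mu,R)=\mathbb D\cup\{\omega:0<|\omega|<R,\ |\arg\omega|<\pi\mu\}.\tag{16}$$
Let $x(\mu,R)\in(0,1)$ be the preimage of $1$ under the starlike map onto this domain. By the kernel theorem and Schwarz's lemma, $x$ is continuous and strictly decreasing in each argument. It also satisfies $x\ge1/R$.

If $x(\mu,\infty)<1/\lambda$, define $R_\lambda(\mu)$ by
$$x(\mu,R_\lambda(\mu))=1/\lambda.$$
Otherwise set $R_\lambda(\mu)=\infty$. Then $1/R_\lambda$ is continuous on $(0,1]$ and strictly increasing where it is positive.

**Lemma 5.** Let $\Psi\in\mathcal S$ satisfy $\operatorname{ap}(\Psi)\le\mu$, $\mathbb T\not\subset\Psi(\mathbb D)$, and $|\Psi(w_i)|\ge1$ for all $i$. Then $\|\Psi\|\ge R_\lambda(\mu)$.

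*Proof.* Put $\Omega=\Psi(\mathbb D)$ and $R=\|\Psi\|$. Some point of modulus at most $1/\lambda$ is mapped to $\mathbb T$. The Green function of $\Omega$ with pole zero is at least $\log\lambda$ at its image.

Circular symmetrization replaces each section $\Omega\cap\{|\omega|=t\}$, other than a full circle, by the open arc of equal length centered on the positive axis. The maximum of the Green function on $\mathbb T$ is at most the Green function of the symmetrized domain at $1$, with the same pole [10, Thm. 5 and its corollary].

Starlikeness makes the angular size of the sections nonincreasing in $t$. The symmetrized domain therefore lies in $\Omega(\mu,R)$. Hence $\log\lambda\le-\log x(\mu,R)$, which proves the claim. ∎

**Theorem 2.** If $m_d/d\to\mu\in(0,1)$, then
$$\limsup_{d\to\infty}\rho_d(m_d)^{1/d}\le R_\lambda(\mu)^{-2}.\tag{17}$$
Suppose, in addition, that the unstable poles are real and of one sign. Then $R_*=R_\lambda$ on $(0,1]$, and the $d$th roots of both margins converge to $R_\lambda(\mu)^{-2}$.

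*Proof.* Lemma 5 gives $R_*\ge R_\lambda$. Theorem 1 and the continuity of $1/R_\lambda$ prove (17).

Suppose the unstable poles are positive, and let $0<\mu\le1$ and $R_\lambda(\mu)<R<\infty$. For some $\mu'<\mu$ we have $x(\mu',R)<1/\lambda$. The starlike map onto $\Omega(\mu',R)$ increases on $(0,1)$, so it exceeds one at every $w_i$. It is admissible in (7), and thus $R_*(\mu)\le R$. For negative poles, use $-\Psi(-w)$. Convergence follows from (8). ∎

The curve can be evaluated by quadrature. For $\mu<1$ and finite $R$, let $0<\theta_1<\theta_2<\pi$ be the angles mapped to the corners $Re^{i\pi\mu}$ and $e^{i\pi\mu}$. The Schwarz–Christoffel formula gives
$$\frac{\partial\Psi}\Psi=\sqrt{\frac{1-2w\cos\theta_2+w^2}{1-2w\cos\theta_1+w^2}}.$$
With $f(c)=|(c-\cos\theta_2)/(c-\cos\theta_1)|^{1/2}$, the value $R=R_\lambda(\mu)$ is determined by
$$\pi\mu=\int_0^{\theta_1}\!f(\cos\theta)\,d\theta,\qquad\log R=\int_{\theta_1}^{\theta_2}\!f(\cos\theta)\,d\theta=\int_0^{\log\lambda}\!f(\cosh s)\,ds.\tag{18}$$

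### B. The last states carry an exponential factor

As $\mu\to1$, the domain (16) does not fill the disk of radius $R$. The slit $(-R,-1]$ remains. The corresponding loss is already present a bounded number of states below full memory.

**Theorem 3.** Every fitted model satisfying the assumptions of Section II obeys
$$\limsup_{d\to\infty}\rho_d(d+r-n)^{1/d}\le R_\lambda(1)^{-2}=\left(\frac{2\sqrt\lambda-\lambda+1}{2\sqrt\lambda+\lambda-1}\right)_+^2<\lambda^{-2}.\tag{19}$$
If the unstable poles are real and of one sign, the $d$th roots of both margins at order $d+r-n$ converge to $R_\lambda(1)^{-2}$.

*Proof.* Suppose $\rho_d(d+r-n)^{1/d}\to R_0^{-2}>0$ along a subsequence. Choose controllers at half the margin, so that $M^{1/L}\to R_0\ge\lambda$.

Here $\nu=L-1$. The polynomials $A$ and $E$ still have no power of $w$ in common, so
$$\|E\|\le\sqrt L\,\|E\|_2\le\sqrt L\,\|F\|_2\le\sqrt L\,\|F\|.$$
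Thus $g=F/\|F\|$ satisfies $\|gT\|\le\sqrt L$. Pass to a subsequence on which a maximum point of $|g|$ converges to $\zeta$, and apply Lemma 3 with $N=L$.

We obtain $\Psi\in\mathcal S$ with $\|\Psi\|\le R_0$ and $|\Psi(w_i)|\ge1$. By (12), its radial limit at $\zeta$ belongs to $\mathbb T\setminus\Psi(\mathbb D)$. Lemma 5 gives $R_0\ge R_\lambda(1)$.

To evaluate this number, let $K(w)=w/(1-w)^2$ be the Koebe function. The starlike map onto $\Omega(1,R)$ satisfies
$$K(\Psi/R)=\frac{4R}{(1+R)^2}K(w).$$
Setting $\Psi=1$ and $w=1/\lambda$ gives
$$\frac{R-1}{R+1}=\frac{\lambda-1}{2\sqrt\lambda}.$$
A finite solution exists exactly when $\lambda<3+2\sqrt2$. It exceeds $\lambda$, because $2\sqrt\lambda<\lambda+1$. This proves (19).

For real unstable poles of one sign, the matching lower bound is the first inequality in (8) at $\mu=1$, together with Theorem 2. ∎

Proposition 1 and Theorem 3 place the jump between the orders $d+r-n$ and $d+n$. For $n=1$, these orders are consecutive. The upper bounds also apply to the shared unknown-delay controllers of [1], since such a controller must stabilize the ellipsoid of each retained delay.

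## V. Examples

All values below come from the formulas above.

### A. The size of the jump

Table I lists the limiting $d$th root of both margins when the unstable poles are positive.

**Table I.** Rates at full memory and just below it.

| Spectral radius $\lambda$ | Order $d+n$ | Order $d+r-n$ |
|---|---|---|
| $1.1$ | $0.82645$ | $0.82627$ |
| $2$ | $0.25$ | $0.22809$ |
| $4$ | $1/16$ | $1/49$ |
| $\ge3+2\sqrt2$ | $\lambda^{-2}$ | $0$ |

The first row covers the plant used in [1]. Its jump is small, since
$$\log R_\lambda(1)-\log\lambda\sim\tfrac18(\log\lambda)^3\qquad\text{as }\lambda\downarrow1.$$
For a first-order plant with pole $4$, removing one state divides the margin by $(49/16)^{d+o(d)}$. Margins scale linearly with $H$. Restoring the same budget would therefore require multiplying the information matrix by this factor.

### B. The whole curve for a pole at two

For $R=\infty$, the map onto (16) is elementary:
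$$\Psi(w)=\frac{1-t}{1+t}\left(\frac{t+\mu}{t-\mu}\right)^{\mu},\qquad t=\frac{\sqrt{(1-w)^2+4\mu^2w}}{1+w}.$$
At $\mu=w=1/2$ we have $t=1/\sqrt3$ and $\Psi=1$. Hence $x(1/2,\infty)=1/2$.

For a plant whose only unstable pole is $2$, the limiting rate is therefore zero for $\mu\le1/2$. It increases continuously and strictly on $(1/2,1)$, following (18), and approaches $0.22809$. It then jumps to $0.25$ at full memory.

## VI. Conclusion

For a fixed record and a coprime unstable fit without poles on the unit circle, the trade-off between controller order and margin is governed by an extremal problem for starlike maps. Its value gives the exact exponential rate for all but countably many order ratios in $(0,1)$, and for all of them when the unstable poles are real and of one sign. The rate jumps within $2n-1$ states of the history memory in [1], so that memory is nearly necessary for optimal robustness.

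The results concern exponents and linear time-invariant feedback, and the reduced-order construction is not an LMI. We have not identified the extremal domain for general pole configurations, or the exact order of the jump when $n>1$.
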